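# On Mazur's theorem without choice and its dependence on the geometry of the space.

Claude

*Autonomous unpublished manuscript*

## 1. Preliminaries.

Mazur's theorem says that a closed convex set in a normed space is strictly separated from each outside point by a bounded linear functional. Nikaidô [1] deduced it from a minimax theorem, and remarked that his argument needs both the $w^*$-compactness of the dual ball and the Hahn–Banach theorem. Neither is provable in ZF, set theory without the axiom of choice. In uniformly convex spaces, however, he determined a related game with no compactness assumption. We find how far geometric hypotheses of this kind can replace the two tools.

(a) In ZF, Mazur's theorem holds in every superreflexive normed space (Theorem 1).

(b) This cannot be improved. If ZF is consistent, it has a model with the following property: for every non-superreflexive normed space $X$ and every $\lambda>1$, some Banach space that is $\lambda$-representable in $X$ contains a unit vector on which all bounded linear functionals vanish (Theorem 3). In particular, that model contains such a space of type 2.

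(c) Countable choice implies Mazur's theorem in every B-convex space (Theorem 4). If $X$ is not B-convex, Mazur's theorem for all spaces finitely representable in $X$ is equivalent to the full Hahn–Banach theorem (Theorem 5).

The principal result is (b). Earlier work is discussed at the end.

We work in ZF unless the contrary is stated. All spaces are real, and $S$ denotes the closed unit ball. Finitely many choices, and compactness and the Hahn–Banach theorem in finite dimensions, are available in ZF. A Banach space is a normed space in which every Cauchy filter converges. Every normed space has a completion in this sense.

A space $E$ is *$\lambda$-representable* in $X$ if each finite-dimensional $F\subset E$ admits a linear $T:F\to X$ with $\|x\|\le\|Tx\|\le\lambda\|x\|$. It is *finitely representable* in $X$ if this holds for every $\lambda>1$. By perturbing a basis of $F$, one sees that the completion of $E$ is finitely representable in $E$.

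Points $x_1,\dots,x_n\in S$ form a *$\theta$-sequence* if
$$\operatorname{dist}(\operatorname{conv}\{x_1,\dots,x_k\},\operatorname{conv}\{x_{k+1},\dots,x_n\})\ge\theta\qquad(1\le k<n).$$
We call $X$ *superreflexive* if, for each $\theta>0$, the lengths of its $\theta$-sequences are bounded. Under choice this is the usual notion [2]. A uniformly convex space with modulus $\delta$ is superreflexive. Indeed, by induction, the average of $2^j$ consecutive terms of a $\theta$-sequence has norm at most $(1-\delta(\theta))^j$, while adjacent averages are at least $\theta$ apart.

Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs, and put
$$\gamma_n(X)=\sup\frac1n\,\mathbb E\Big\|\sum_{i=1}^n\sigma_iy_i\Big\|,$$
where $y_i\in S$ may depend on $\sigma_1,\dots,\sigma_{i-1}$. Let $\beta_n(X)$ be the same supremum over constant $y_i$. The space $X$ is *B-convex* if $\ell_1$ is not finitely representable in it. This holds if and only if $\inf_n\beta_n(X)=0$ [3]. The proof, by submultiplicativity, handles finitely many vectors at a time and is valid in ZF.

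To use other theorems proved with choice, we pass to the inner model $L[r]$ generated by a real $r$. It satisfies ZFC, and arithmetical statements with parameters in $L[r]$ have the same truth value there as in the universe.

## 2. Variation norms.

A *word* is a finite sequence of real numbers, called its letters. Concatenation is written as a product, so $W^N$ is $W$ repeated $N$ times. A *variation norm* is a function $J$ on words such that:

(I) $J$ is a norm on the words of each fixed length, and the one-letter word $(1)$ has norm 1.

(II) $J$ does not increase when a letter is deleted.

(III) $J$ is unchanged when a letter is doubled in place, or when $0$ is added at either end.

In particular, $J(W)$ is at least the modulus of each letter of $W$. We say that $X$ *carries* $J$ if every $(\mathbb R^m,J)$ is finitely representable in $X$.

We need two theorems of ZFC.

- A superreflexive Banach space satisfies $\gamma_n\to0$ (Pisier [4]).
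- If a Banach space is not superreflexive, then some norm on the finitely supported sequences is finitely representable in it, is unchanged by inserting zero coefficients, and does not increase when two adjacent coefficients are replaced by their sum (Brunel and Sucheston [5]).

**LEMMA 1.** *A normed space $X$ carries a variation norm if and only if it is not superreflexive. If $X$ is superreflexive, then $\inf_n\gamma_n(X)=0$.*

PROOF. Suppose $X$ carries $J$. Let $x_i$ be the word of length $n$ whose letters are 0 before position $i$ and 1 from position $i$ on. Then $J(x_i)=1$. The difference of a convex combination of $x_1,\dots,x_k$ and one of $x_{k+1},\dots,x_n$ has $k$-th letter 1. Hence $X$ has $\frac12$-sequences of every length.

It remains to produce a variation norm in each of two cases: $X$ has $\theta$-sequences of every length, or $\gamma_n(X)\ge\theta>0$ for all $n$. We may take $\theta$ rational. Enumerate the finite-dimensional spaces whose norm is a maximum of finitely many rational linear forms. Let $F_n$ be the first of them that is $(1+1/n)$-representable in $X$ and

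- contains a rational $\theta/3$-sequence of length $n$, in the first case;
- satisfies $\gamma_j(F_n)>\theta/3$ for all $j\le n$, in the second case.

Such a space exists, by approximating a finite-dimensional subspace of $X$. The sequence $(F_n)$ is coded by a real $r$, and the two listed properties are arithmetical.

In $L[r]$, a nonprincipal ultraproduct of the $F_n$ is not superreflexive; in the second case this follows from Pisier's theorem. Let $|\cdot|$ be the norm given by the theorem of Brunel and Sucheston, with unit vectors $e_i$, and put
$$J(t_1,\dots,t_m)=\frac{\big|\sum_{i=1}^{m+1}(t_i-t_{i-1})e_i\big|}{|e_1-e_2|},\qquad t_0=t_{m+1}=0 .$$
Then (I)–(III) hold. For each $m$ and each rational $\lambda>1$, rational matrices witness that $(\mathbb R^m,J)$ is $\lambda$-representable in $F_n$ for arbitrarily large $n$.

Restricted to rational words, these are arithmetical statements. They therefore hold in the universe, and they extend to all words by continuity. Thus $X$ carries $J$. ∎

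**LEMMA 2.** *For every variation norm, all words $U,W,U'$ and all $N\ge2$,*
$$J(UW^{N+1}U')\le\frac{N+1}{N-1}\,J(UW^NU').\tag{1}$$

PROOF. Let $T$ be the constant word that has the same length and the same first letter as $W$. Put $Z=UW^{N+1}U'$ and $Z_0=UT^NWU'$. For $1\le i\le N$, obtain $Z_i$ from $Z$ by replacing the $i$-th copy of $W$ with $T$.

By (III), $J(Z_i)=J(UW^NU')$ for $1\le i\le N$. By (III) and (II), $J(Z_0)=J(UWU')\le J(UW^NU')$. Letter by letter,
$$(N-1)Z=Z_1+\dots+Z_N-Z_0 ,$$
and (1) follows. ∎

**LEMMA 3.** *A non-superreflexive normed space carries a variation norm for which $\rho_N=J((0,1)^N)$ tends to infinity.*

PROOF. Take $J$ from Lemma 1. The sequence $\rho_N$ is nondecreasing. Suppose it is bounded by $\rho$. By (II), every word of zeros and ones has norm at most $\rho$, so
$$\max|t_i|\le J(t)\le2\rho\max|t_i|.$$
Since $\ell_1^k$ embeds isometrically in $\ell_\infty^{2^k}$, we get $\beta_k(X)\ge1/(4\rho)$ for all $k$. Hence $\ell_1$ is finitely representable in $X$. Then $X$ also carries the variation norm $\frac12\sum_{i=1}^{m+1}|t_i-t_{i-1}|$, for which $\rho_N=N$. ∎

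## 3. Mazur's theorem in superreflexive spaces.

Let $\mathcal P$ be the set of sublinear functionals $q\le\|\cdot\|$ on a normed space $E$. They satisfy $|q(x)|\le\|x\|$. The *width* of $q$ is
$$w(q)=\sup_{x\in S}\,[q(x)+q(-x)],$$
and it vanishes exactly when $q$ is linear. We say that $E$ has *property* (H) if every $q\in\mathcal P$ dominates a linear functional.

If $g$ is linear on a subspace $Y$ and $g\le q$ there, put
$$q_g(x)=\inf_{y\in Y}\,[q(x+y)-g(y)].\tag{2}$$
This functional is sublinear, is at most $q$, and equals $g$ on $Y$. Every linear functional below it extends $g$. Thus (H) gives the Hahn–Banach theorem for continuous sublinear functionals on $E$.

Property (H) also gives Mazur's theorem. Let $M$ be convex and nonempty, let $d=\operatorname{dist}(a,M)>0$, and put
$$q(x)=\inf\{\|x+t(m-a)\|-td:\ t\ge0,\ m\in M\}.$$
Then $q\in\mathcal P$, and $q(a-m)\le-d$ for $m\in M$. A linear $f\le q$ has norm at most 1 and satisfies $f(m-a)\ge d$ on $M$. So Nikaidô's game with pay-off $f(m-a)$ has value $d$, and $f$ is an optimal strategy.

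**THEOREM 1.** *Every superreflexive normed space $E$ has property* (H). *In particular, Mazur's theorem holds in $E$.*

PROOF. Let $q\in\mathcal P$, and let $F$ range over the finite-dimensional subspaces of $E$. Put
$$K_F=\{f\in F^*:f\le q\text{ on }F\}.$$
This set is compact and convex, its diameter is at most $w(q)$, and $\max_{f\in K_F}f(x)=q(x)$ for $x\in F$. For $x\in F$ and $\eta>0$, define the slice
$$K_F(x,\eta)=\{f\in K_F:f(x)>q(x)-\eta\}.$$
Call $(x,\eta)$ *$\varepsilon$-thin* if this slice has diameter at most $\varepsilon$ for every $F\ni x$.

*An $\varepsilon$-thin pair exists for each $\varepsilon>0$.* Otherwise, for every $x$ there are $F\ni x$, functionals $f,g\in K_F(x,\varepsilon/4)$ and a vector $y\in S\cap F$ with $f(y)-g(y)>\varepsilon$. Hence
$$\tfrac12[q(x+y)+q(x-y)]\ge\tfrac12[f(x+y)+g(x-y)]>q(x)+\varepsilon/4 .$$
Start at $0$ and apply this $n$ times, each time moving to $x+y$ or $x-y$ at random. Only finitely many choices are made. Since $q\le\|\cdot\|$, we get $\gamma_n(E)\ge\varepsilon/4$ for every $n$, contrary to Lemma 1.

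Now suppose $d=w(q)>0$. We shall define, without any choice, a functional $q'\in\mathcal P$ with $q'\le q$ and $q'\ne q$.

Call a family of nonempty compact convex sets $L_F\subset K_F$ *coherent* if restriction maps $L_{F'}$ into $L_F$ whenever $F\subset F'$. Such a family determines
$$q'(y)=\inf_{F\ni y}\ \max_{f\in L_F}f(y).\tag{3}$$
The maxima decrease as $F$ grows, so $q'$ is sublinear and $q'\le q$.

First let $L_F$ be what remains of $K_F$ after removing the slices $K_F(x,\eta)$ for all $d/2$-thin pairs with $x\in F$. If every $L_F$ is nonempty, the family is coherent, and we define $q'$ by (3). For a $d/2$-thin pair we have $q'(x)\le q(x)-\eta$, so $q'\neq q$.

Suppose instead that some $L_{F_0}$ is empty. By compactness, the slices of finitely many $d/2$-thin pairs $(x_i,\eta_i)$, $1\le i\le n$, with $x_i\in F_0$, cover $K_{F_0}$. The corresponding slices then cover $K_F$ for every $F\supset F_0$. Pick a point in each of these $n$ slices, and let $f$ be their average. Every $g\in K_F$ satisfies
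$$\|g-f\|\le\frac{n-1}{n}\,d+\frac{d}{2n}=\Big(1-\frac1{2n}\Big)d .$$
Consequently the sets
$$L_F^n=\Big\{f\in K_F:\ q(y)-f(y)\le\Big(1-\frac1{2n}\Big)d\,\|y\|\ \text{ for all }y\in F\Big\}$$
are nonempty for $F\supset F_0$, and by restriction for all $F$.

Take the least positive integer $n$ for which all $L^n_F$ are nonempty, and define $q'$ by (3) from this coherent family. Then
$$q(y)+q'(-y)\le\Big(1-\frac1{2n}\Big)d\,\|y\| .$$
Since $w(q)=d$, again $q'\ne q$.

Iterate $q\mapsto q'$ transfinitely, taking pointwise infima at limit stages. All the terms lie in $\mathcal P$, and they are distinct as long as they are nonlinear. The ordinals do not inject into a set, so a linear functional is reached. ∎

## 4. Spaces whose functionals do not separate points.

Let $C$ be a nonempty circularly ordered set. For $a\ne b$, let $[a,b)$ be the arc from $a$, included, to $b$, excluded. Let $D(C)$ be the linear span of the constant function 1 and the indicators of these arcs.

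**THEOREM 2.** *Let $X$ be a non-superreflexive normed space, let $\lambda>1$, and let $(C_n)_{n\ge1}$ be a sequence of nonempty circularly ordered sets. There are a Banach space $E$ that is $\lambda$-representable in $X$, a unit vector $e\in E$, and linear maps $j_n:D(C_n)\to E$ with $j_n(1)=e$ for every $n$.*

The difficulty is that a variation norm reads functions along a line, and we cannot choose a point at which to cut each circle. We shall go round the $n$-th circle so many times that the position of the cut hardly matters.

PROOF. Take $J$ from Lemma 3. Let $N_n\ge2$ be the least integer such that
$$\kappa_n=\frac{N_n+1}{N_n-1}+\frac2{\rho_{N_n}}\le\lambda^{2^{-n-1}}.$$
Then $\kappa=\prod_n\kappa_n\le\sqrt\lambda$.

Let $v\in D(C_n)$ and $a\in C_n$. Take a finite set $P\subset C_n$ containing $a$ such that $v$ is constant on each arc from a point of $P$ to the next. Let $W_a(v)$ be the word that lists the numbers $v(p)-v(a)$, $p\in P$, in circular order starting at $a$. Its first letter is 0. Enlarging $P$ only doubles letters in place.

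Let $V$ be the algebraic direct sum of the spaces $D(C_n)$. Let $u=(u_n)\in V$ vanish beyond the index $k$. For $a=(a_1,\dots,a_k)\in C_1\times\dots\times C_k$, put
$$|u|_a=J\Big(\big(\textstyle\sum_{n\le k}u_n(a_n)\big)\;W_{a_1}(u_1)^{N_1}\cdots W_{a_k}(u_k)^{N_k}\Big).\tag{4}$$
Here the sum is a single initial letter. By (III), the value does not depend on the sets $P$, and it is unchanged if $k$ is increased and $a$ is extended. On a finite-dimensional subspace of $V$ we may use the same $k$ and the same sets $P$ throughout. The word in (4) then depends linearly on $u$.

We claim that, if $a$ and $b$ differ only in the $n$-th place, then
$$|u|_b\le\kappa_n|u|_a.\tag{5}$$
Take the set $P\subset C_n$ to contain both $a_n$ and $b_n$. Write
$$N=N_n,\qquad W=W_{a_n}(u_n),\qquad c=u_n(b_n)-u_n(a_n).$$
The word defining $|u|_a$ has the form $UW^NU'$. The word $W_{b_n}(u_n)$ is obtained from a cyclic rotation $\widetilde W$ of $W$ by subtracting $c$ from every letter.

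Hence the word defining $|u|_b$ arises from $U\widetilde W^NU'$ by two changes: $c$ is added to the first letter, and $c$ is subtracted from one block of consecutive letters. By (I) and (III), each change has norm $|c|$. Moreover, $\widetilde W^N$ is obtained from $W^{N+1}$ by deleting letters. So (II) and (1) give
$$|u|_b\le J(UW^{N+1}U')+2|c|\le\frac{N+1}{N-1}\,|u|_a+2|c|.$$
If $c\ne0$, then $c$ occurs in $W$ after the initial 0. Thus $(0,c)^N$ is obtained from $UW^NU'$ by deleting letters, and $|c|\rho_N\le|u|_a$. This proves (5).

Define $\|u\|=\sup_a|u|_a$. Changing one place at a time in (5), we obtain
$$|u|_a\le\|u\|\le\kappa\,|u|_a\qquad\text{for every }a.\tag{6}$$
So $\|\cdot\|$ is a seminorm on $V$, and its definition involves no choice of cuts. Let $E_0$ be the quotient of $V$ by the null space of this seminorm.

Given a finite-dimensional subspace of $E_0$, lift a basis to $V$. Then choose $k$, the tuple $a$ and the sets $P$, which takes only finitely many choices. By (4) and (6), the subspace is $\kappa$-representable in some $(\mathbb R^m,J)$. Since $X$ carries $J$ and $\kappa<\lambda$, the completion $E$ of $E_0$ is $\lambda$-representable in $X$.

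Let $j_n:D(C_n)\to E$ be the natural map. For the constant function 1 on $C_n$, the word in (4) is $(1,0,\dots,0)$, whatever $n$ and $a$ may be. Therefore $\|j_n(1)\|=1$ and $j_n(1)=j_m(1)$ for all $m,n$. ∎

**THEOREM 3.** *If ZF is consistent, it has a model $\mathcal N$ in which the following holds. For every non-superreflexive normed space $X$ and every $\lambda>1$, there are a Banach space $E$ that is $\lambda$-representable in $X$ and a unit vector $e\in E$ such that $f(e)=0$ for all $f\in E^*$.*

PROOF. Consider the statement:

(∗) There is a sequence $(C_n)$ of nonempty circularly ordered sets such that, for every sequence of linear functionals $f_n$ on $D(C_n)$, all but finitely many $f_n$ are zero.

Form a permutation model whose set $A$ of atoms is a disjoint union of copies $C_n$ of the circularly ordered set $\mathbb Q/\mathbb Z$. Use finite supports and the group of all permutations that preserve each $C_n$ and its circular order. The sequence $(C_n)$, with its orders, belongs to the model.

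A sequence $(f_n)$ in the model has a finite support. If $C_n$ misses that support, then $f_n$ is invariant under all automorphisms of $C_n$. Rational piecewise linear maps send any arc $[a,b)$ to any other, so $f_n$ takes a single value $c$ on the indicators of arcs. Cutting $C_n$ into two arcs and into three gives $f_n(1)=2c=3c$. Hence $c=0$ and $f_n=0$, and (∗) holds in this model.

The Jech–Sochor theorem [6, Theorem 6.1] provides, for any ordinal $\alpha$, a model $\mathcal N$ of ZF containing a set whose $\alpha$-th iterated power set is $\in$-isomorphic to that of $A$ in the permutation model. For $\alpha=\omega+\omega$, this iterated power set contains all the objects mentioned in (∗). So (∗) holds in $\mathcal N$.

In $\mathcal N$, apply Theorem 2 to this sequence. If $f\in E^*$, then $f\circ j_n=0$ for all large $n$. Therefore $f(e)=f(j_n(1))=0$. ∎

Nikaidô calls a point $a$ quasi-weakly adherent to a set $A$ if $f(a)$ lies in the closure of $f(A)$ for every $f\in E^*$. His Theorem 3 says that $a$ then lies in the closed convex hull of $A$. In the space above, $0$ is quasi-weakly adherent to the one-point set $\{e\}$, which is at distance 1 from it.

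**COROLLARY.** *In $\mathcal N$ there is a Banach space of type 2 whose bounded linear functionals do not separate points.*

PROOF. James [7] constructed a nonreflexive space of type 2. Take a separable one in $L$, and retain its norm on the rational combinations of a total linearly independent sequence. The type 2 inequality and the existence of $\theta$-sequences of every length are arithmetical properties of this norm. Thus $\mathcal N$ contains a non-superreflexive space $X$ of type 2. Type 2 passes to spaces $\lambda$-representable in $X$, so Theorem 3 applies. ∎

Theorem 3 would be false with "finitely representable" in place of "$\lambda$-representable". To see this, let $E$ be finitely representable in $\ell_1$, let $\|e\|=1$, and put
$$f(y)=\lim_{t\downarrow0}\frac{\|e+ty\|-\|e-ty\|}{2t}.$$
This function is homogeneous, and it satisfies $|f(y)|\le\|y\|$ and $f(e)=1$. Given $y$ and $z$, let $r$ code the norm on the rational combinations of $e,y,z$. In $L[r]$ their span embeds isometrically in an ultrapower of $\ell_1$, which is an $L_1$-space. There $f(y)=\int y\operatorname{sgn}e$. Hence $f(y+z)=f(y)+f(z)$, an arithmetical statement about $r$. So $f\in E^*$, provably in ZF.

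## 5. Mazur's theorem in B-convex spaces.

We now locate the choice that is missing in $\mathcal N$. In a B-convex space, almost linear functionals exist in ZF.

**LEMMA 4.** *Let $E$ be a normed space, $q\in\mathcal P$ and $k\ge1$. There is $r\in\mathcal P$ with $r\le q$ and $w(r)\le4\beta_k(E)$.*

PROOF. We construct vectors $x_1,\dots,x_k\in S$ and, for each sign sequence $s$ of length $j\le k$, a linear functional $f_s\le q$ on $F_j=\operatorname{span}\{x_1,\dots,x_j\}$. Start with $F_0=\{0\}$. Using (2), put
$$r_j=2^{-j}\sum_{|s|=j}q_{f_s}.$$
Choose $x_{j+1}\in S$ with $r_j(x_{j+1})+r_j(-x_{j+1})\ge w(r_j)/2$. By the one-step Hahn–Banach argument, each $f_s$ has extensions $f_{s+},f_{s-}\le q$ on $F_{j+1}$ with
$$f_{s+}(x_{j+1})=q_{f_s}(x_{j+1}),\qquad f_{s-}(x_{j+1})=-q_{f_s}(-x_{j+1}).$$
Extending $g$ decreases $q_g$. Hence $r_{j+1}\le r_j\le q$, and the widths decrease.

For a random sign sequence $\sigma$ of length $k$ and for $0\le j<k$,
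$$\mathbb E\,[\sigma_{j+1}f_\sigma(x_{j+1})]=\tfrac12[r_j(x_{j+1})+r_j(-x_{j+1})]\ge\tfrac14w(r_k).$$
Summing over $j$ and using $\|f_\sigma\|\le1$ gives $\beta_k(E)\ge w(r_k)/4$. Take $r=r_k$. ∎

**THEOREM 4.** *Assume the axiom of countable choice. Then every B-convex normed space $E$ has property* (H), *and so satisfies Mazur's theorem.*

PROOF. Let $q\in\mathcal P$. By Lemma 4 and countable choice, there is a sequence $r_n\in\mathcal P$ with $r_n\le q$ and $w(r_n)\le1/n$. No further choice is used. It suffices to find a pointwise convergent subsequence, since its limit is sublinear, has width zero, and is at most $q$.

Let $c$ and $\delta>0$ be rational, and let $\tau\in\{\pm1\}^m$. Call a tuple $n_1<\dots<n_m$ *good for $(c,\delta,\tau)$* if some $x\in S$ satisfies
$$\tau_j\,(r_{n_j}(x)-c)\ge\delta\qquad(1\le j\le m).$$
This defines countably many two-colourings of tuples of integers, all coded by one real. Apply Ramsey's theorem and diagonalization in the inner model generated by that real. We get an infinite set $I\subset\mathbb N$ such that each colouring is constant on the tuples from some tail of $I$.

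Suppose that $r_n(x)$ fails to converge along $I$ for some $x\in S$. Then, for suitable $c$ and $\delta$, each of the inequalities $r_n(x)\ge c+\delta$ and $r_n(x)\le c-\delta$ holds for infinitely many $n\in I$. For every $\tau$, each tail of $I$ therefore contains a good tuple. Hence all tuples from some tail are good.

Fix $k$, put $m=2^k$, and list the sign sequences of length $k$ as $s^1,\dots,s^m$. Take a tuple $n_1<\dots<n_m$ that is good for each of the $k$ patterns $(s^1_i,\dots,s^m_i)$, $1\le i\le k$. We may take $n_1$ as large as we wish. There are then $x_1,\dots,x_k\in S$ with
$$s_i^j\,(r_{n_j}(x_i)-c)\ge\delta\qquad\text{for all }i,j.$$
Sublinearity and the bound on the widths give
$$\Big\|\sum_is_i^jx_i\Big\|\ge-\sum_ir_{n_j}(-s_i^jx_i)\ge\sum_is_i^jr_{n_j}(x_i)-\frac{k}{n_1}\ge k\delta+c\sum_is_i^j-\frac k{n_1}.$$
Averaging over $j$, we find $\beta_k(E)\ge\delta-1/n_1$. Thus $\beta_k(E)\ge\delta$ for every $k$, contradicting B-convexity. ∎

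**THEOREM 5.** *Let $X$ be a normed space that is not B-convex. Mazur's theorem holds in all normed spaces finitely representable in $X$ if and only if the Hahn–Banach theorem holds for all real vector spaces.*

PROOF. The Hahn–Banach theorem gives (H), and hence Mazur's theorem, in every normed space.

Conversely, let $p$ be sublinear on a vector space $V$. By (2), it suffices to find a linear functional below $p$. Let $E$ consist of the finitely supported real functions on the set $V$, with norm
$$\|x\|=\sum_v|x(v)|\,(1+|p(v)|+|p(-v)|).$$
Put $\pi x=\sum_vx(v)v$ and $q=p\circ\pi$. Then $q\le\|\cdot\|$.

The space $E\oplus_1\mathbb R$ is finitely representable in $\ell_1$, hence in $X$. Separate $(0,-1)$ from the closed convex cone $\{(x,t):q(x)\le t\}$. The separating functional has the form $f(x)-st$, with $s>0$ and $f\le sq$. Thus $f/s$ vanishes on $\ker\pi$ and induces a linear functional on $V$ below $p$. ∎

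To combine the results, let $\mathrm M(X)$ be the statement that Mazur's theorem holds in every normed space that is $\lambda$-representable in $X$ for some $\lambda$. Superreflexivity and B-convexity pass to all such spaces. There are three cases.

1. If $X$ is superreflexive, $\mathrm M(X)$ holds without choice.
2. If $X$ is B-convex but not superreflexive, $\mathrm M(X)$ follows from countable choice. In $\mathcal N$ it fails for every such $X$.
3. If $X$ is not B-convex, $\mathrm M(X)$ is equivalent to the Hahn–Banach theorem.

Even dependent choice does not imply the Hahn–Banach theorem [8], so the second and third cases differ in strength.

## Notes and References

The closest earlier work is that of Morillon and her coauthors. Property (H) was known in ZF for separable spaces, for Hilbert spaces, for $c_0(I)$, for uniformly convex Banach spaces with a Gâteaux differentiable norm [9], and for uniformly smooth spaces [10]. These results are surveyed in [11]. The case of uniformly Gâteaux differentiable norms is treated in [12]. Under dependent choice, Gâteaux differentiability of the norm of a Banach space suffices [9].

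Theorem 1 may also be accessible from [10] through a choice-free form of the Enflo–Pisier renorming theorem; the proof above needs no renorming. Theorem 4 assumes no smoothness. Normed spaces with trivial dual were known to exist whenever the Hahn–Banach theorem fails (see [11, Remark 3]), and Theorem 5 is a routine complement to such results. We know of no earlier counterexample to Mazur's theorem that is B-convex, and of no earlier converse to Theorem 1.

Several ideas are borrowed. The removal of thin slices goes back to the proof of Ryll-Nardzewski's theorem by Namioka and Asplund [13]. The circle as a tame system with no invariant measure appears in Glasner and Megrelishvili [14]. Lemma 4 is modelled on Keisler's construction of smooth extensions of measures [15], and the Ramsey argument in Theorem 4 is the standard one for families of finite Vapnik–Chervonenkis dimension. The use of absoluteness to remove choice from analysis is explained in [16].

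We have not decided whether a nonzero B-convex space can have trivial dual in a model of ZF.

[1] H. Nikaidô, On a minimax theorem and its applications to functional analysis, J. Math. Soc. Japan, 5 (1953).

[2] R. C. James, Some self-dual properties of normed linear spaces, Ann. of Math. Studies, 69 (1972).

[3] G. Pisier, Sur les espaces de Banach qui ne contiennent pas uniformément de $\ell^1_n$, C. R. Acad. Sci. Paris, 277 (1973).

[4] G. Pisier, Martingales with values in uniformly convex spaces, Israel J. Math., 20 (1975).

[5] A. Brunel and L. Sucheston, On J-convexity and some ergodic super-properties of Banach spaces, Trans. Amer. Math. Soc., 204 (1975); Equal signs additive sequences in Banach spaces, J. Funct. Anal., 21 (1976).

[6] T. Jech, The Axiom of Choice, North-Holland (1973).

[7] R. C. James, Nonreflexive spaces of type 2, Israel J. Math., 30 (1978).

[8] D. Pincus and R. M. Solovay, Definability of measures and ultrafilters, J. Symbolic Logic, 42 (1977).

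[9] J. Dodu and M. Morillon, The Hahn–Banach property and the axiom of choice, Math. Logic Quart., 45 (1999).

[10] E. Albius and M. Morillon, Uniform smoothness entails Hahn–Banach, Quaest. Math., 24 (2001).

[11] M. Morillon, Countable choice and compactness, arXiv:0803.3131 (2008).

[12] M. Morillon, Uniform Gâteaux differentiability yields Hahn–Banach, Quaest. Math., 33 (2010).

[13] I. Namioka and E. Asplund, A geometric proof of Ryll-Nardzewski's fixed point theorem, Bull. Amer. Math. Soc., 73 (1967).

[14] E. Glasner and M. Megrelishvili, On fixed point theorems and nonsensitivity, arXiv:1007.5303 (2010).

[15] H. J. Keisler, Measures and forking, Ann. Pure Appl. Logic, 34 (1987).

[16] B. Blackadar and I. Farah, Set-theoretic absoluteness for analysts and separable C*-algebras without Choice, arXiv:2602.15812 (2026).
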